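\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newcommand{\Cset}{\mathbb{C}}
\newcommand{\Zn}{\mathbb{Z}_n}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{\bf Observability and Identifiability of an Epidemic History\\
from a Single Census of Reinfections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a SEIRS model that counts reinfections, and ask how much of its past can be deduced from one exact census, that is, from the number of individuals in each compartment with each number of infections at a single date.
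Birth, death and recovery rates are known constants.
The initial state is unknown, and so are the force of infection, the rate of leaving latency and the rate of loss of immunity, which are positive, piecewise absolutely continuous functions of time.
We show that the census determines these three functions and all the past states if and only if $\inf_i I_{i+1}/I_i=0$, where $I_i$ is the number of individuals currently infectious for the $i$-th time.
Otherwise, every choice of rates is compatible with the census over some recent period.
The condition holds at every date when the numbers of past infections are initially bounded, and it fails at endemic equilibrium.
The result is valid for every cyclic model with at least two stages.
We then show that, for constant coefficients and initially bounded numbers of infections, one census determines the contact, progression, recovery, waning, disease mortality and birth rates, together with the age of the epidemic, up to the unit of time.
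\end{abstract}

\section{INTRODUCTION}

Compartmental models in the tradition of Kermack and McKendrick \cite{KM} are usually calibrated on time series.
Whether error-free series determine the parameters and the state is the subject of identifiability and observability theory, surveyed by Cunniffe et al.\ \cite{survey}.
For models with waning immunity, one may consult Kubik et al.\ \cite{Kubik}.
Time-dependent coefficients are more demanding.
Pollicott et al.\ \cite{PWW} recover one such coefficient, the transmission rate, from the whole prevalence curve when the other rates are given.
The catalytic models of Muench \cite{Muench} draw information on past transmission from a single survey, by using the ages of the individuals as a substitute for time.

The number of infections that an individual has undergone is another trace of the past.
Katriel \cite{Katriel} introduced an infinite system of equations that follows this number.
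Fang and Bliman \cite{FB} developed the idea for the SEIRS model, and Fang \cite{Fang} extended it to a general class of compartmental models.
It is proved in \cite{FB} that, in the endemic case, the distribution of the number of infections converges to a geometric one.
It is also proved there that, for a SIS model with known mortality, the limits of the numbers of infected and primo-infected determine the two remaining constant coefficients.
Away from equilibrium, the identifiability result of \cite{FB} uses measurements over an interval of time.

The present article asks what this distribution says when it is measured \emph{once, away from equilibrium}, with no information on ages or dates.
We have not found this question in the literature.
The answer is a dichotomy.
Suppose that the demographic rates and one transition rate are known constants, and that the other rates are positive and piecewise absolutely continuous.
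If the ratios $I_{i+1}/I_i$ in the census have infimum zero, then the census determines all the other rates as functions of time, back to the initial date, although the initial state is unknown.
If the infimum is positive, then the census does not even constrain the present values of these rates.
These statements concern exact data, in a population whose rates do not depend on the individual or on the number of past infections.

The proof treats the variable of a generating function as a spectral parameter.
For two stages and no births, this leads to a problem close to Krein's inverse problem for a string \cite{KK}.
With $n$ stages, it leads to a non-self-adjoint system of size $n$.
The classical uniqueness theorems for higher-order equations and systems use the whole Weyl matrix (Yurko \cite{Yurko}) or the whole monodromy matrix (Malamud \cite{Malamud}, who reduces the data when the leading coefficient is self-adjoint); see also Guan et al.\ \cite{GYB}.
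They do not apply here.
A census provides one vector only, this vector depends on the births and on the unknown initial state, and the generating series may diverge.
We use positivity to extract from truncated series one direction, known up to an exponentially small error, and show that this suffices locally in time.
Local uniqueness from exponentially accurate data is an idea of Simon \cite{Simon}; see \cite{GS} for Dirac-type systems.

The model is described in Section \ref{s2}.
The dichotomy is stated in Section \ref{s3}, and its proof is completed in Sections \ref{s4} and \ref{s5}.
Section \ref{s6} considers the case where no transition rate is known, and the case of finitely many inexact counts.
Section \ref{s7} returns to the constant-coefficient SEIRS model of \cite{FB}.

\section{A CYCLIC MODEL WITH TIME-VARYING RATES}
\label{s2}

The system of \cite{FB} reads, for $i\ge1$,
\begin{equation}
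\label{seirs}
\begin{aligned}
\dot S_i&=\omega R_{i-1}-(\lambda+\mu)S_i, &\qquad \dot E_i&=\lambda S_i-(\sigma+\mu)E_i,\\
\dot I_i&=\sigma E_i-(\gamma+\mu+\nu)I_i, & \dot R_i&=\gamma I_i-(\omega+\mu)R_i.
\end{aligned}
\end{equation}
The index $i$ refers to the $i$-th passage through the susceptible, exposed, infectious and recovered stages.
The term $\omega R_0$ stands for the births $bN$, where $N$ is the total population.
The constants $\mu$ and $\nu$ are the natural and disease-induced death rates.
The force of infection is $\lambda=\beta I/N$, with $I=\sum_iI_i$.
When the contact rate $\beta$ is an unknown function of time, it is equivalent to regard $\lambda$ as the unknown.

We let the transition rates vary in time, and allow any number $n\ge2$ of stages.
Listing the classes in the order in which they are visited gives
\begin{equation}
\label{chain}
\dot p_0=bN-d_0p_0,\qquad
\dot p_k=r_{k-1}p_{k-1}-d_kp_k\quad(k\ge1),\qquad
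d_k:=r_k+\mu_k,\qquad N:=\sum_{k\ge0}p_k .
\end{equation}
The indices of the rates $r_k(t)$ and $\mu_k$ are read in $\Zn=\mathbb Z/n\mathbb Z$.
The numbers $b,\mu_0,\dots,\mu_{n-1}\ge0$ are called the \emph{demographic constants}.
System \eqref{seirs} is the case $n=4$, with
\[
p=(S_1,E_1,I_1,R_1,S_2,\dots),\qquad r=(\lambda,\sigma,\gamma,\omega),\qquad
(\mu_j)=(\mu,\mu,\mu+\nu,\mu).
\]
The SIS and SIRS models are the cases $n=2$ and $n=3$.
We put the origin of time at the date of the measurement.

\begin{Def}
\label{def}
Let $0<T<\infty$.
A \emph{history} on $[-T,0]$ consists of bounded rates $r_j:(-T,0]\to(0,\infty)$, $j\in\Zn$, and a continuous function $p:[-T,0]\to\ell^1$ with nonnegative components, such that:
\begin{enumerate}
\item for each $t\in(-T,0]$, the rates are absolutely continuous on $[t-\delta,t]$ for some $\delta>0$;
\item $p$ solves \eqref{chain} in integral form, and $p_0(-T)>0$.
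\end{enumerate}
The sequence $p(0)$ is the \emph{census} of the history. \hfill$\square$
\end{Def}

The rates may thus have jumps, at which they are taken left-continuous.
For given rates, \eqref{chain} is a linear equation $\dot p=A(t)p$.
Here $A(t)$ is a finite combination of fixed bounded operators on $\ell^1$, with bounded measurable coefficients.
The Cauchy problem therefore has a unique solution in both directions of time, although backward solutions need not be nonnegative.

For a sequence $w$ of positive numbers, put
\[
\kappa(w):=\inf_{k\ge0}\frac{w_{k+1}}{w_k}.
\]
If $w\in\ell^1$ and $\kappa(w)>0$, consider the Banach space
\begin{equation}
\label{Bw}
B_w:=\Big\{v:\ \|v\|_w:=\sup_k|v_k|/w_k<\infty\Big\}\subset\ell^1 .
\end{equation}
Since $|v_{k-1}|/w_k\le\|v\|_w/\kappa(w)$ and $|\sum_kv_k|\le\|v\|_w\sum_k w_k$, the operators composing $A(t)$ are bounded on $B_w$.
Hence a solution that lies in $B_w$ at one time is a continuous $B_w$-valued function.

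In what follows, $C$ and $c$ denote positive constants that may change from line to line, and $\Lambda$ is an upper bound for the $d_j$.

\begin{Lem}
\label{basic}
Consider a history with census $w$.
\begin{enumerate}
\item[(a)] For $s\le t$, one has $p_k(s)\le e^{\Lambda(t-s)}p_k(t)$. All the $p_k(t)$ are positive for $t>-T$, and there are $c_0,c_1>0$ such that $w_k\ge c_1c_0^k/k!$ for all $k$.
\item[(b)] If $\kappa(w)=0$, then $\kappa(p(t))=0$ for all $t\in(-T,0]$.
\item[(c)] For any given $j\in\{0,\dots,n-1\}$, one has $\kappa(w)=0$ if and only if $\inf_{i\ge0}w_{j+n(i+1)}/w_{j+ni}=0$.
\item[(d)] If $\sum_kp_k(-T)\rho^k<\infty$ for every $\rho>0$, in particular if $p(-T)$ has finite support, then $\kappa(w)=0$. \hfill$\square$
\end{enumerate}
\end{Lem}

\begin{proof}
(a) The function $e^{\Lambda t}p_0$ is nondecreasing, and for $k\ge1$
\begin{equation}
\label{mono}
\frac{d}{dt}\big(e^{\Lambda t}p_k\big)\ge r_{k-1}e^{\Lambda t}p_{k-1}\ge0 .
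\end{equation}
This gives the first claim.
For $t>-T$, the rates exceed some $c>0$ on an interval $[t-\delta,t]$.
Induction in \eqref{mono} then gives $p_k(t)\ge e^{-\Lambda\delta}p_0(t-\delta)(c\delta)^k/k!$.

(b) If $\kappa(p(t))>0$, then $w\in B_{p(t)}$.
Together with (a), this gives $c\,p_k(t)\le w_k\le C\,p_k(t)$ for all $k$, so $\kappa(w)>0$.

(c) The infimum in question is at least $\kappa(w)^n$.
Conversely, let $w_k/w_{k-1}\to0$ along a sequence of indices $k\to\infty$.
We claim that $w_{k-1}/w_{k-2}\to0$ along the same sequence.
If not, $w_{k-2}\le Cw_{k-1}$ along a subsequence, and (a) gives $\dot p_{k-1}\le Cw_{k-1}$ on $[-T,0]$.
Thus $p_{k-1}\ge w_{k-1}/2$ on an interval $[-\delta,0]$ independent of $k$.
Then \eqref{mono} gives $w_k\ge cw_{k-1}$, a contradiction.
Iterating the claim produces $2n$ consecutive ratios that tend to zero.
It remains to multiply $n$ consecutive ones, starting from an index congruent to $j$.

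(d) For $\rho\ge1$, the operators composing $A(t)$ are bounded for the norm $\sum_k|v_k|\rho^k$.
Hence $\sum_kw_k\rho^k<\infty$ for every $\rho$.
As $w_k\ge w_0\kappa(w)^k$, this forces $\kappa(w)=0$.
\end{proof}

\section{RECOVERY OF THE PAST}
\label{s3}

Multiplying all the rates by a constant and dividing the duration by that constant does not change the census.
Some information must therefore fix the clock.
We fix the demographic constants, a stage $\star\in\Zn$, and a constant value $r_\star>0$ for its rate, for instance the recovery rate.
The histories with these data are called \emph{admissible}.
A tilde marks the quantities attached to a second history.

\begin{Thm}
\label{main}
Let $n\ge2$, and let $w$ be the census of an admissible history.
\begin{enumerate}
\item Suppose $\kappa(w)=0$. Then any two admissible histories with census $w$, of durations $T\le\tilde T$, satisfy
\[
r=\tilde r\ \text{ on }(-T,0],\qquad p=\tilde p\ \text{ on }[-T,0].
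\]
If moreover $p(-T)$ has a zero component, then $T=\tilde T$.
\item Suppose $\kappa(w)>0$. Then for every choice of rates as in Definition \ref{def}, there is $\delta>0$ such that $w$ is the census of a history on $[-\delta,0]$ with these rates and the given demographic constants. \hfill$\square$
\end{enumerate}
\end{Thm}

By Lemma \ref{basic}(c), the first case occurs for \eqref{seirs} exactly when
\[
\inf_{i\ge1}\frac{I_{i+1}(0)}{I_i(0)}=0 .
\]
Given $b,\mu,\nu$ and $\gamma$, the census then determines the functions $\lambda$, $\sigma$, $\omega$ and $\beta=\lambda N/I$.
Among histories with finitely supported initial state, the condition always holds, and the initial date is determined as well.

\begin{Rem}
The theorem is false for $n=1$.
Without demography, the census is then the convolution of the initial state with a Poisson law of mean $\int r_0$, and retains nothing else about $r_0$.
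\hfill$\square$
\end{Rem}

The proof uses a change of variables.
On an interval $[-\delta,0]$ where the rates are absolutely continuous, put
\begin{equation}
\label{liouville}
g:=\Big(\prod_{j\in\Zn}r_j\Big)^{1/n},\quad
x:=\int_t^0g,\quad
u_j:=\ln\frac{r_j}{g},\quad
a_0:=1,\quad a_{j+1}:=a_je^{u_j},\quad
q_j:=\frac1g\Big(d_j+\frac{\dot a_j}{a_j}\Big).
\end{equation}
As $\sum_ju_j=0$, the $a_j$ are well defined for $j\in\Zn$.
The map $t\mapsto x$ is a decreasing $C^1$ diffeomorphism.
For each history, we regard $g,u_j,a_j,q_j$ as functions of its own variable $x$, and write a prime for $d/dx$.
The $q_j$ are integrable, and
\begin{equation}
\label{riccati}
u_j'=\frac{d_{j+1}-d_j}{g}-(q_{j+1}-q_j),\qquad j\in\Zn .
\end{equation}
Two lemmas then give uniqueness near the date of the census.

\begin{Lem}
\label{key}
Let two histories with $n$ stages, possibly with different demographic constants, have the same census $w$, with $\kappa(w)=0$.
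Then $u(0)=\tilde u(0)$, and there is $x_0>0$ such that $q_{j+1}-q_j=\tilde q_{j+1}-\tilde q_j$ almost everywhere on $[0,x_0]$, for all $j$. \hfill$\square$
\end{Lem}

\begin{Lem}
\label{rates}
In the situation of Lemma \ref{key}, suppose that $\mu_j=\tilde\mu_j$ for all $j$, and that $r_\star$ and $\tilde r_\star$ are equal to the same constant.
Then $r=\tilde r$ on $[-\delta,0]$ for some $\delta>0$. \hfill$\square$
\end{Lem}

Lemma \ref{key} is proved in Section \ref{s5}.

\begin{proof}[Proof of Lemma \ref{rates}]
Since $1/g=e^{u_\star}/r_\star$, identity \eqref{riccati} becomes
\[
u_j'=e^{u_{j+1}}-e^{u_j}+\frac{\mu_{j+1}-\mu_j}{r_\star}\,e^{u_\star}-(q_{j+1}-q_j).
\]
By Lemma \ref{key}, $u$ and $\tilde u$ solve this system on $[0,x_0]$ with the same forcing and the same initial value.
They coincide by Gronwall's lemma, and so $g=\tilde g$ as functions of $x$.
Therefore the time $t=-\int_0^x1/g$ and the rates $r_j=ge^{u_j}$ are the same functions of $x$ in both histories.
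\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
$\bullet$ Let $\kappa(w)=0$.
Let $t_*$ be the infimum of the $t\in(-T,0]$ such that $r=\tilde r$ on $(t,0]$.
Backward uniqueness for \eqref{chain} gives $p=\tilde p$ on $[t_*,0]$.
Suppose $t_*>-T$.
Then $\kappa(p(t_*))=0$ by Lemma \ref{basic}(b).
Lemma \ref{rates}, applied to the histories stopped at $t_*$, gives $r=\tilde r$ on some interval $[t_*-\delta,t_*]$, a contradiction.
Thus $t_*=-T$.
If $T<\tilde T$, all the components of $p(-T)=\tilde p(-T)$ are positive by Lemma \ref{basic}(a).
This proves the first part.

$\bullet$ Let $\kappa(w)>0$.
Solve \eqref{chain} backwards from $w$ with the chosen rates.
The solution is continuous in the space \eqref{Bw}, so $\|p(t)-w\|_w\le1/2$ on some interval $[-\delta,0]$.
All its components are positive there, and it defines a history.
\end{proof}

\section{AN AUXILIARY SPECTRAL PROBLEM}
\label{s4}

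Let $\zeta:=e^{2\pi\mathrm i/n}$ and $\Omega:=\diag(\zeta^j)_{j\in\Zn}$, and let $(e_j)_{j\in\Zn}$ be the standard basis of $\Cset^n$.
We write $|\cdot|$ for the Euclidean and operator norms, $\|\cdot\|_2$ for the Frobenius norm, and $\|\cdot\|_1$ for the sum of the moduli of the entries of a matrix.
Consider
\begin{equation}
\label{spec}
\Phi'=(-\rho\Omega+Q(x))\Phi,\qquad\Phi(0,\rho)=\Id,\qquad x\in[0,L],\quad\rho\in\Cset,
\end{equation}
where
\begin{equation}
\label{small}
Q\text{ has zero diagonal},\qquad\int_0^L\|Q\|_1\le\frac1{5n^2}.
\end{equation}
The matrices $\Phi$ and $\Phi^{-1}$ are entire in $\rho$.

An \emph{arc} is a nonempty proper subset $J$ of $\Zn$ represented by consecutive integers $j_1,\dots,j_2$.
For an arc $J$, let $\Cset^J$ be the span of the $e_j$, $j\in J$, and put
\[
\Delta_J(\rho):=\min_{j\in J}\re(\rho\zeta^j)-\max_{j\notin J}\re(\rho\zeta^j),\qquad
\Sigma_J:=\{\Delta_J\ge0\},\qquad
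V_J(\rho):=\Phi(L,\rho)^{-1}\Cset^J .
\]
The set $\Sigma_J$ is the closed sector of opening $2\pi/n$ bisected by the ray $\arg\rho=-\pi(j_1+j_2)/n$.
We call this ray the \emph{axis} of $J$.
Removing an endpoint from an arc turns its axis by $\pm\pi/n$.
Since $\Delta_J$ is $2$-Lipschitz and vanishes on $\partial\Sigma_J$,
\begin{equation}
\label{gap}
\Delta_J(\rho)\le2\dist(\rho,\partial\Sigma_J).
\end{equation}
A total order $\prec$ on $\Zn$ is \emph{compatible} with $\rho$ if $j\prec k$ implies $\re(\rho\zeta^j)\ge\re(\rho\zeta^k)$.
Triangularity of matrices refers to such an order.

We need three lemmas.
The first is the standard construction of Birkhoff-type solutions, as in Beals and Coifman \cite{BC}.
The last follows the method of spectral mappings \cite{Yurko} and Bennewitz's proof \cite{Bennewitz} of the local Borg--Marchenko theorem.
The second, which is void for $n=2$, makes up for the fact that a census yields information on lines only.

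\begin{Lem}
\label{birk}
For each $\rho$ and each compatible order, there is an absolutely continuous matrix function $M$ on $[0,L]$ such that $M(0)$ is lower triangular with unit diagonal, $M(L)$ is upper triangular, and
\[
\Phi(x,\rho)=M(x)e^{-\rho\Omega x}M(0)^{-1},\qquad|M(x)-\Id|\le\frac1{4n}.
\]
One has $M(0)e_0\to e_0$ as $\rho\to+\infty$, and $V_J=M(0)\Cset^J$ whenever the arc $J$ is an initial segment of the order.
For $\rho\in\Sigma_J$, the space $V_J(\rho)$ is the graph of a map $W_J(\rho):\Cset^J\to\Cset^{J^c}$ with $|W_J|\le1/(3n)$, and $W_J$ is holomorphic near $\Sigma_J$. \hfill$\square$
\end{Lem}

Now let $Q$ and $\tilde Q$ both satisfy \eqref{small}, with the same $L$.
We call an arc $J$ \emph{matched} if $|W_J-\tilde W_J|\le Ce^{-c|\rho|}$ on the axis of $J$, for some $C,c>0$.

\begin{Lem}
\label{climb}
If all singletons are matched, then all arcs are matched. \hfill$\square$
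\end{Lem}

\begin{Lem}
\label{local}
If all arcs are matched, then $Q=\tilde Q$ almost everywhere on $[0,x_0]$ for some $x_0>0$. \hfill$\square$
\end{Lem}

\begin{proof}[Proof of Lemma \ref{birk}]
Put $x_{jk}:=0$ if $j\preceq k$, and $x_{jk}:=L$ otherwise.
Consider the equations
\begin{equation}
\label{fred}
M_{jk}(x)=\delta_{jk}+\int_{x_{jk}}^xe^{-\rho(\zeta^j-\zeta^k)(x-y)}(QM)_{jk}(y)\,dy .
\end{equation}
The exponentials have modulus at most $1$.
For the norm $\sup_x\|\cdot\|_1$, the integral operator thus has norm at most $\varepsilon:=1/(5n^2)$.
Hence there is a unique continuous solution, and $\|M-\Id\|_1\le n\varepsilon/(1-\varepsilon)\le1/(4n)$.
Differentiation shows that $Me^{-\rho\Omega x}$ solves the equation in \eqref{spec}.
The triangularity of $M(0)$ and $M(L)$ is read from \eqref{fred}.

For $\rho>0$ the index $0$ comes first.
For $j\ne0$, \eqref{fred} gives $|M_{j0}(0)|\le C\int_0^Le^{-\rho(1-\re\zeta^j)y}\|Q(y)\|_1dy$, which tends to $0$ by dominated convergence.

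If $J$ is an initial segment, then $e^{\rho\Omega L}M(L)^{-1}$ preserves $\Cset^J$, so $V_J=M(0)\Cset^J$.
Every $\rho\in\Sigma_J$ has a compatible order of this kind.
Thus $V_J$ is the graph of $W_J=M(0)_{J^cJ}(M(0)_{JJ})^{-1}$, whose norm is at most $1/(4n-1)\le1/(3n)$.
Finally, let $U:=\Phi(L,\rho)^{-1}$.
As $U\Cset^J$ is a graph over $\Cset^J$, the block $U_{JJ}$ is invertible on $\Sigma_J$, and $W_J=U_{J^cJ}(U_{JJ})^{-1}$ is holomorphic near $\Sigma_J$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{climb}]
We argue by induction on the size of the arc.
Let $K$ be an arc with at least two elements, so that $n\ge3$, and suppose that all smaller arcs are matched.
Put $D:=W_K-\tilde W_K$.
Write the axis of $K$ as $\{\theta s:s\ge0\}$ with $|\theta|=1$, and let $\rho^*:=\theta^2\bar\rho$ be the reflection in this axis.

\smallskip\noindent$\bullet$ \textbf{Vectors on which $D$ is small.}
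For each $j\in K$, choose an arc $J\ni j$ obtained by removing an endpoint of $K$.
Let $H_j$ be the closed sector of opening $\pi/n$ between the axes of $K$ and $J$.
It lies in $\Sigma_J\cap\Sigma_K$.
For $\rho\in H_j$, put
\[
v:=e_j+W_Je_j\in V_J\subset V_K,\qquad\tilde v:=e_j+\tilde W_Je_j\in\tilde V_J\subset\tilde V_K ,
\]
and let $z_j:=v_K$ be the projection of $v$ on $\Cset^K$.
From $v_{K^c}=W_Kv_K$ and $\tilde v_{K^c}=\tilde W_K\tilde v_K$ we get
\[
Dz_j=(v-\tilde v)_{K^c}-\tilde W_K(v-\tilde v)_K .
\]
Hence $|Dz_j|\le2|W_J-\tilde W_J|$ on $H_j$.
Also $|z_j-e_j|\le1/(3n)$.

\smallskip\noindent$\bullet$ \textbf{A positive combination.}
With the inner product linear in its first argument, set
\[
\varphi_j(\rho):=\big\langle D(\rho)z_j(\rho),\,D(\rho^*)e_j\big\rangle,\qquad\rho\in H_j .
\]
This function is holomorphic and bounded on $H_j$.
It is $O(e^{-c|\rho|})$ on the axis of $J$, because $J$ is matched.
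On the axis of $K$ we have $\rho^*=\rho$, and therefore
\begin{equation}
\label{pos}
\re\sum_{j\in K}\varphi_j\ \ge\ \|D\|_2^2-\sum_{j\in K}\frac{|D|^2}{3n}\ \ge\ \frac23\|D\|_2^2 .
\end{equation}

\noindent$\bullet$ \textbf{Moments.}
Let $m\ge0$ be an integer and $\varepsilon>0$.
In the integral $\int_0^\infty\varphi_j(\theta s)s^me^{-\varepsilon s}ds$, turn the path by $\pm\pi/n$, so that $\theta s$ runs along the axis of $J$.
Cauchy's theorem allows this, since $\varphi_j$ is bounded and $\pi/n<\pi/2$.
The integral is thus bounded by $C\,m!/c^{m+1}$, with $C$ and $c$ independent of $m$ and $\varepsilon$.
By \eqref{pos} and monotone convergence as $\varepsilon\to0$,
\[
\int_0^\infty\|D(\theta s)\|_2^2\,s^m\,ds\le C\,\frac{m!}{c^{m+1}} .
\]
Multiplying by $(c/2)^m/m!$ and summing over $m$ gives
\begin{equation}
\label{L2}
\int_0^\infty\|D(\theta s)\|_2^2\,e^{cs/2}\,ds<\infty .
\end{equation}
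As $D$ is bounded on $\Sigma_K$, Cauchy's estimates show that $s\mapsto\|D(\theta s)\|_2$ is Lipschitz on $[1,\infty)$, say with constant $C_1>0$.
If this function equals $h$ at $s\ge1$, it is at least $h/2$ on $[s,s+h/(2C_1)]$.
Then \eqref{L2} gives $h^3e^{cs/2}\le C$.
Hence $K$ is matched.
\end{proof}

\begin{proof}[Proof of Lemma \ref{local}]
Let $J$ be an arc.
On each of the two halves into which its axis divides $\Sigma_J$, one has $\dist(\rho,\partial\Sigma_J)=\re(\alpha\rho)$ for some constant $\alpha$ of modulus $1$.
For $c>0$ small, $e^{c\alpha\rho}(W_J-\tilde W_J)$ is bounded on both sides of this half-sector, and has at most exponential growth inside.
The opening is at most $\pi/2$, so the function is bounded by the Phragm\'en--Lindel\"of principle.
By \eqref{gap}, there is thus $c_2>0$ such that, for all arcs,
\begin{equation}
\label{PL}
|W_J-\tilde W_J|\le Ce^{-c_2\Delta_J(\rho)}\qquad\text{on }\Sigma_J .
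\end{equation}

Let $\rho$ be such that the numbers $\re(\rho\zeta^j)$ are distinct.
The compatible order is then unique, and its nonempty proper initial segments are arcs.
By Lemma \ref{birk},
\begin{equation}
\label{P}
P(x,\rho):=\tilde\Phi(x,\rho)\Phi(x,\rho)^{-1}
=\tilde M(x)\,e^{-\rho\Omega x}Ge^{\rho\Omega x}\,M(x)^{-1},\qquad G:=\tilde M(0)^{-1}M(0).
\end{equation}
The matrix $G$ is lower triangular with unit diagonal.

Let $k\prec j$, and let $J$ be an initial segment containing $k$ but not $j$.
The vector $M(0)e_k$ belongs to $V_J$, so it is within $C|W_J-\tilde W_J|$ of $\tilde V_J=\tilde M(0)\Cset^J$.
Hence $|G_{jk}|\le C|W_J-\tilde W_J|$.
The numbers $\Delta_J(\rho)$ for all such segments add up to $\re\rho(\zeta^k-\zeta^j)$.
Choosing the largest of them, we obtain from \eqref{PL}
\[
|G_{jk}|\le C\exp\Big(-\frac{c_2}{n}\re\rho(\zeta^k-\zeta^j)\Big).
\]
The $(j,k)$ entry of $e^{-\rho\Omega x}Ge^{\rho\Omega x}$ is $G_{jk}e^{\rho(\zeta^k-\zeta^j)x}$.
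So for $x\le x_0:=\min(L,c_2/n)$, the entire function $P(x,\cdot)$ in \eqref{P} is bounded on a dense subset of $\Cset$.
By Liouville's theorem it does not depend on $\rho$.

Now $P'=-\rho(\Omega P-P\Omega)+\tilde QP-PQ$.
Comparing $\rho=0$ and $\rho=1$ shows that $P$ commutes with $\Omega$ on $[0,x_0]$, so $P$ is diagonal there.
Then $P'$ is diagonal, while $\tilde QP-PQ$ has zero diagonal, so both vanish.
As $P(0)=\Id$, we get $P=\Id$ and $Q=\tilde Q$ almost everywhere on $[0,x_0]$.
\end{proof}

\section{FROM THE CENSUS TO SPECTRAL DATA}
\label{s5}

We can now prove Lemma \ref{key}.
In this section $\rho\ge1$ is real, and no constant depends on it.

Let $\Pi$ be the cyclic shift $\Pi e_j=e_{j+1}$, and let $F$ be the unitary matrix with entries $F_{jl}=n^{-1/2}\zeta^{-jl}$.
Then $F^{-1}\Pi F=\Omega$.
With the notation \eqref{liouville} and $\bar q:=\frac1n\sum_jq_j$, put
\[
Q:=F^{-1}\diag(q_j-\bar q)\,F .
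\]
This matrix is circulant, with zero diagonal.
Define $\tilde Q$ in the same way.
Let $c_0,c_1$ be given by Lemma \ref{basic}(a).
Fix $L\in(0,c_0/2]$ so small that both changes of variables are defined on $[0,L]$ and that $Q,\tilde Q$ satisfy \eqref{small}.

\begin{proof}[Proof of Lemma \ref{key}]
$\bullet$ \textbf{Truncated generating functions.}
The sum $\sum_kw_k\rho^k$, finite or not, is at least $c_1e^{c_0\rho}$.
Since $\kappa(w)=0$, we can choose $m=m(\rho)\ge1$ such that
\begin{equation}
\label{trunc}
\Theta:=\sum_{k\le m}w_k\rho^k\ge\frac{c_1}2e^{c_0\rho},\qquad
\rho^2\frac{w_m}{w_{m-1}}\le e^{-c_0\rho}.
\end{equation}
For $j\in\Zn$, set
\[
X_j(t):=\frac1\Theta\sum_{k\le m,\ k\equiv j}p_k(t)\rho^k\ \ge0 .
\]
Define $\tilde X$ with the same $m$ and $\Theta$.
Then $X(0)=\tilde X(0)$, and the components of this vector add up to $1$.
By \eqref{chain},
\[
\dot X_j=\rho\,r_{j-1}X_{j-1}-d_jX_j+f_j,\qquad
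f:=\frac1\Theta\big(bNe_0-r_m\rho^{m+1}p_m\,e_{m+1}\big).
\]
We have $p_m(t)\le Cw_m$ by Lemma \ref{basic}(a), and $\Theta\ge w_{m-1}\rho^{m-1}$.
Hence \eqref{trunc} gives $|f|\le Ce^{-c_0\rho}\le Ce^{-2L\rho}$.

Put $Y_j:=X_j/a_j$, so that $\dot Y_j=g(\rho Y_{j-1}-q_jY_j)+f_j/a_j$.
The vector $Z:=\exp(-\int_0^x\bar q)\,F^{-1}Y$ then satisfies
\begin{equation}
\label{Z}
Z'=(-\rho\Omega+Q)Z+O(e^{-2L\rho})\qquad\text{uniformly on }[0,L].
\end{equation}
As $Y$ has nonnegative components, and by the normalization of $X(0)$,
\begin{equation}
\label{cone}
|Z_l(x)|\le Z_0(x)\quad(l\in\Zn),\qquad c\le Z_0(0)\le C .
\end{equation}

\noindent$\bullet$ \textbf{Elimination of the earlier past.}
Take $M$ from Lemma \ref{birk}, and put $y:=M^{-1}Z$.
By \eqref{Z}, $y'=-\rho\Omega y+O(e^{-2L\rho})$.
Therefore
\begin{equation}
\label{y}
y_j(0)=e^{\rho\zeta^jL}y_j(L)+O(e^{-L\rho}),\qquad j\in\Zn .
\end{equation}
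Since $y(0)$ is bounded, the case $j=0$ gives $|y_0(L)|\le Ce^{-L\rho}$.
By \eqref{cone} and $|M^{-1}-\Id|\le1/(3n)$,
\[
|y_0(L)|\ge\Big(\frac1{\sqrt n}-\frac1{3n}\Big)|Z(L)|\ge c\,|y(L)| .
\]
Thus $|y(L)|\le Ce^{-L\rho}$.
For $j\ne0$ we have $\re\zeta^j<1$, and \eqref{y} gives $y_j(0)=O(e^{-c\rho})$.
As $M(0)$ is lower triangular with unit diagonal, $y_0(0)=Z_0(0)$ and $M(0)e_0=e_0+W_{\{0\}}e_0$.
We conclude that
\begin{equation}
\label{line}
\frac{Z(0)}{Z_0(0)}=e_0+W_{\{0\}}(\rho)e_0+O(e^{-c\rho}).
\end{equation}
The same holds for the second history.

\smallskip\noindent$\bullet$ \textbf{Comparison of the histories.}
By Lemma \ref{birk}, the right-hand side of \eqref{line} tends to $e_0$ as $\rho\to+\infty$.
All the components of $Fe_0$ are equal, so $X_j(0)/X_0(0)\to a_j(0)$.
Since $X(0)=\tilde X(0)$, this proves $a(0)=\tilde a(0)$, that is, $u(0)=\tilde u(0)$.
It follows that $Z(0)=\tilde Z(0)$ for every $\rho\ge1$, and \eqref{line} shows that $\{0\}$ is matched.

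The circulant matrix $Q$ commutes with $\Pi$, and $\Pi^{-1}\Omega\Pi=\zeta\Omega$.
Hence $\Phi(x,\zeta\rho)=\Pi^{-1}\Phi(x,\rho)\Pi$ for all complex $\rho$, and
\[
V_{\{l\}}(\zeta^{-l}\rho)=\Pi^lV_{\{0\}}(\rho).
\]
The same is true for $\tilde Q$, so all singletons are matched.
Lemmas \ref{climb} and \ref{local} give $Q=\tilde Q$ almost everywhere on some $[0,x_0]$.
There, $q_j-\tilde q_j$ does not depend on $j$, which is the claim.
\end{proof}

\section{UNKNOWN CLOCK AND INCOMPLETE CENSUS}
\label{s6}

In a closed cohort without disease-induced mortality, no transition rate needs to be known.

\begin{Cor}
\label{clock}
Consider two histories, each with $b=0$, with $\mu_j$ independent of $j$, and with an unknown rate $r_\star(t)$ bounded away from zero.
Suppose that their censuses are proportional and satisfy $\kappa=0$.
Then the ratios $r_j/r_\star$ and the proportions $p/N$ are the same functions of $\tau:=-\int_t^0r_\star$ in both histories, on the common range of $\tau$. \hfill$\square$
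\end{Cor}

\begin{proof}
As a function of $\tau$, $p/N$ is a history with zero demographic constants and rates $r_j/r_\star$.
The rate of stage $\star$ is now $1$, and Theorem \ref{main} applies.
\end{proof}

A change of clock applied to all the transition rates leaves the final proportions unchanged in this setting, so no more can be recovered.

Finitely many components of the census cannot determine the rates exactly, because a continuous map from an open subset of $\mathbb R^{m+1}$ to $\mathbb R^m$ is never injective.
Under a priori bounds, they determine them approximately.

\begin{Cor}
\label{finite}
Fix $T>0$ and $B\ge1$.
Consider the admissible histories on $[-T,0]$ whose rates are $B$-Lipschitz with values in $[1/B,B]$, and whose initial state satisfies $p_0(-T)\ge1/B$ and $p_k(-T)\le B^{k+1}/k!$ for all $k$.
For each $\varepsilon>0$, there are an integer $m$ and $\eta>0$ such that, for any two of them,
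\[
\max_{k\le m}|p_k(0)-\tilde p_k(0)|\le\eta\quad\Longrightarrow\quad
\sup_{(-T,0]}|r-\tilde r|\le\varepsilon .\tag*{$\square$}
\]
\end{Cor}

\begin{proof}
Otherwise, take a sequence of counterexamples with $m\to\infty$ and $\eta\to0$.
The rates lie in a compact set for the uniform norm, and the initial states lie in a compact subset of $\ell^1$.
The census depends continuously on both, by Gronwall's lemma.
A subsequence thus converges to two admissible histories with the same census and different rates.
This contradicts Lemma \ref{basic}(d) and Theorem \ref{main}.
\end{proof}

\section{OBSERVABILITY AND IDENTIFIABILITY OF THE SEIRS MODEL WITH CONSTANT COEFFICIENTS}
\label{s7}

We return to \eqref{seirs} with $\lambda=\beta I/N$ and constants $\beta,\sigma,\gamma,\omega>0$ and $b,\mu,\nu\ge0$.
All of them are now unknown.
We consider nonnegative solutions on $[-T,0]$, $T>0$, whose initial state has finite support and satisfies $S_1>0$ and $\sum_i(E_i+I_i)>0$.
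By \cite[Theorem 1]{FB}, such a solution exists, is unique, and is positive after the initial time, and its totals $(S,E,I,R)$ solve the usual four-dimensional SEIRS system.
The vector field of that system is analytic where $N>0$.
So $\lambda$ is positive and real-analytic on $(-T,0]$, and the solution is a history.
We assume that only the proportions $p(0)/N(0)$ are measured.

\begin{Thm}
\label{auto}
If two such solutions have the same proportions at time $0$, then there is $\alpha>0$ such that
\[
(\tilde\beta,\tilde\sigma,\tilde\gamma,\tilde\omega,\tilde\nu,\tilde b)=\alpha\,(\beta,\sigma,\gamma,\omega,\nu,b),\qquad
\tilde T=\frac T\alpha,\qquad
\frac{\tilde p(t/\alpha)}{\tilde N(t/\alpha)}=\frac{p(t)}{N(t)}\quad\text{on }[-T,0].
\]
In particular, if $b>0$ is known, one census determines $\beta,\sigma,\gamma,\omega,\nu$, the duration $T$, and the proportions at all earlier dates. \hfill$\square$
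\end{Thm}

The proportions do not depend on $\mu$, and the factor $\alpha$ is a change of the unit of time.
The conclusion is therefore optimal.

\begin{proof}
Changing the unit of time in the second solution, we may assume $\tilde\gamma=\gamma$.
The system is homogeneous of degree one.
Multiplying the solutions by constant multiples of $e^{\mu t}$ and $e^{\tilde\mu t}$, we may also assume $\mu=\tilde\mu=0$ and $p(0)=\tilde p(0)$.
By symmetry, let $T\le\tilde T$.
We must prove the statement with $\alpha=1$.

\smallskip\noindent$\bullet$ \textbf{The coefficients $\sigma,\omega,\nu$ and the function $\lambda$.}
Lemma \ref{key} applies, by Lemma \ref{basic}(d).
From $u(0)=\tilde u(0)$ and $\gamma=\tilde\gamma$, we get $g(0)=\tilde g(0)$, $\sigma=\tilde\sigma$ and $\omega=\tilde\omega$.
The difference $u_1-u_2=\ln(\sigma/\gamma)$ is constant, so \eqref{riccati} gives
\[
(q_2-q_1)-(q_3-q_2)=\frac{2\gamma+2\nu-\sigma-\omega}{g}.
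\]
The left-hand side is the same for both solutions almost everywhere near $x=0$, and the right-hand side is continuous.
Letting $x\to0$ gives $\nu=\tilde\nu$.
Lemma \ref{rates}, which does not involve the birth rates, gives $\lambda=\tilde\lambda$ near $t=0$.
By analyticity, this holds on $[-T,0]$.

\smallskip\noindent$\bullet$ \textbf{The birth rate.}
Suppose $b\ne\tilde b$, and let $\chi=\pm1$ be the sign of $b-\tilde b$.
For $s\in[0,T]$, put
\[
v_k(s):=(-1)^{k+1}\chi\,(p_k-\tilde p_k)(-s),\qquad h(s):=\chi\,(bN-\tilde b\tilde N)(-s).
\]
Then $v(0)=0$ and $h(0)>0$.
With the rates evaluated at time $-s$,
\[
\frac{dv_0}{ds}=d_0v_0+h,\qquad\frac{dv_k}{ds}=d_kv_k+r_{k-1}v_{k-1}\quad(k\ge1).
\]
For $s\le s'$, let $\Gamma_k(s,s')$ be the $k$-th component at $s'$ of the solution of the homogeneous system equal to $(1,0,0,\dots)$ at $s$.
The system is triangular with bounded nonnegative coefficients.
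Hence $0\le\Gamma_k\le C^{k+1}/k!$, each $\Gamma_k$ is nondecreasing in $s'$, and
\[
v_k(T)=\int_0^T\Gamma_k(s,T)h(s)\,ds .
\]
The coefficients are also $4$-periodic in $k$, so that
\begin{equation}
\label{CK}
\Gamma_{k+4}(s,T)\ge\Gamma_4(s,s')\,\Gamma_k(s',T).
\end{equation}

Choose $\varepsilon\in(0,T/2)$ such that $h\ge h(0)/2$ on $[0,2\varepsilon]$.
The rates are bounded below on this interval, and so
\begin{equation}
\label{low}
\Gamma_k(s,s')\ge\frac{(c\varepsilon)^k}{k!}\qquad\text{for }0\le s\le\varepsilon,\quad2\varepsilon\le s'\le T .
\end{equation}
Let $\mathcal K$ be the set of $k\ge0$ with $(-1)^{k+1}=\chi$.
For $\rho>0$, put $\Psi(s,\rho):=\sum_{k\in\mathcal K}\Gamma_k(s,T)\rho^k$.
By \eqref{CK} and \eqref{low}, $\Psi(s',\rho)\le C\rho^{-4}\Psi(s,\rho)$ for $s\le\varepsilon$ and $s'\ge2\varepsilon$.
Therefore
\[
\sum_{k\in\mathcal K}(p_k-\tilde p_k)(-T)\,\rho^k=\int_0^T\Psi(s,\rho)h(s)\,ds
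\ \ge\ \Big(\frac{h(0)}2-\frac C{\rho^{4}}\Big)\int_0^\varepsilon\Psi(s,\rho)\,ds .
\]
By \eqref{low}, the right-hand side grows faster than every power of $\rho$.
The left-hand side is at most the polynomial $\sum_kp_k(-T)\rho^k$.
This contradiction shows that $b=\tilde b$.

\smallskip\noindent$\bullet$ \textbf{The state and the contact rate.}
Both histories are now admissible for the same data.
Theorem \ref{main} gives $p=\tilde p$ and $T=\tilde T$.
Finally, $\beta=\lambda N/I=\tilde\beta$.
\end{proof}

\begin{Rem}
When $b>0$ and the basic reproduction number exceeds $1$, the proportions converge to an endemic profile $\phi^{i-1}(\bar S_1^*,\bar E_1^*,\bar I_1^*,\bar R_1^*)$, with $0<\phi<1$ \cite[Theorem 2]{FB}.
This profile has $\kappa>0$, so it falls under the second part of Theorem \ref{main}.
It has total mass one and is thus described by four numbers, against the five coefficients $\beta,\sigma,\gamma,\omega,\nu$.
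The information recovered in Theorem \ref{auto} is complete at every finite date, and part of it is lost in the limit.
\hfill$\square$
\end{Rem}

\section{CONCLUSIONS}

We have characterized the exact censuses that determine the past of a cyclic epidemic model with at least two stages and positive, piecewise absolutely continuous rates, when the demographic rates and one transition rate are known constants.
They are those in which the ratios of successive classes have infimum zero.
Every other census is compatible with arbitrary rates over some recent period.
For the SEIRS model with constant coefficients and finitely supported initial state, one census identifies the age of the epidemic and all the coefficients except natural mortality, up to the unit of time.

These results are structural.
The proofs use classes with many infections, which are very small in a real population, and Corollary \ref{finite} gives no rate.
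Quantitative stability remains open, as do the cases where some compartments cannot be told apart or where the rates depend on the number of past infections.

\end{document}
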